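# Exact Leakage Exponents for Broadcasting of Two Encrypted Sources under Classical and Quantum Side-Channel Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two memoryless sources are encrypted with correlated keys and then compressed by separate affine encoders. An adversary keeps a rate-limited record of a noisy observation of the keys. Santoso and Oohama gave a lower bound on the exponent of the information leakage for classical records. We allow quantum records, including those formed with unlimited prior entanglement. For public, uniformly random full-rank affine encoders drawn independently of the attack, we derive single-letter leakage exponents for classical and for quantum attacks. Both are exact at all compression rates when the joint source distribution has full support. The classical exponent is at least twice the earlier bound. We also determine where the exponents are positive. Up to its boundary, the resulting condition on the source entropies is necessary for all codes if the sources are independent, and for full-rank affine codes if they have full support.

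## I. Introduction

This paper studies a sender who encrypts two sources for two receivers with possibly correlated keys. An adversary reads both public channels and also receives information about the keys through a side channel of limited rate. Santoso and Oohama [1] proposed compressing the ciphertexts by affine maps and derived an exponential upper bound on the leakage.

Their result leaves two questions. First, what is the true exponent of the scheme? Second, is the scheme secure if the side information is kept in a quantum memory, or if the probing device is entangled with the adversary? The second question needs a new proof, because security against classical storage does not in general imply security against quantum storage [2].

We treat both questions for encoders drawn independently of the attack. For each type of memory we give an exponent in terms of the norm of a matrix built from one use of the side channel. It is achievable for all sources and exact for sources of full support. Exactness refers to the random affine scheme: we do not claim that no other code has a larger exponent.

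## II. Problem Formulation

### A. Preliminaries

*Sources and Keys:* Let $\mathcal X_1,\mathcal X_2$ be finite fields. The source pairs $(X_1,X_2)$ and the key pairs $(K_1,K_2)$ are i.i.d. on $\mathcal X_1\times\mathcal X_2$. A memoryless channel maps the keys to $Z^n$, with $\mathcal Z$ finite and $p_Z>0$. The sources are independent of $(K_1^n,K_2^n,Z^n)$. The keys need not be uniform. We write
$$X_3=(X_1,X_2),\quad K_3=(K_1,K_2),\quad \mathcal X_3=\mathcal X_1\times\mathcal X_2,\quad R_3=R_1+R_2 .$$
The index $j$ ranges over $\{1,2\}$ and $i$ over $\{1,2,3\}$.

*Notation:* Logarithms are natural and quantum systems are finite-dimensional. The Schatten norm is $\|\cdot\|_\alpha$, and $1/\alpha+1/\alpha'=1$. The positive part of a Hermitian matrix $G$ is $G_+$. For a finite family $y=(y_k)$ of positive semidefinite matrices, put
$$\|y\|_\alpha=\Big(\sum_k\operatorname{tr}y_k^\alpha\Big)^{1/\alpha},\qquad 
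\|y\|_{1,\alpha}=\inf_\sigma\big\|\sigma^{-\frac1{2\alpha'}}\,y\,\sigma^{-\frac1{2\alpha'}}\big\|_\alpha ,$$
where $\sigma$ ranges over positive definite density matrices.

### B. Basic System Description

*Encoding and Decoding:* Node $j$ forms $C_j^n=X_j^n\oplus K_j^n$ and publishes $\tilde C_j=\varphi_j(C_j^n)$. Receiver $j$ estimates $X_j^n$ from $(\tilde C_j,K_j^n)$. The code may depend on a public random variable $S$, independent of the sources, the keys and the adversary's record. The error probability, averaged over $S$, is $p_{\mathrm e,j}$.

*Side-Channel Attacks:* When $Z^n=z$, the adversary obtains a system $M$ in a state $\rho_z$.

**Definition 1.** The class $\mathcal F_n^{\mathrm q}(R_{\mathcal A})$ consists of the families of states $(\rho_z)_{z\in\mathcal Z^n}$, of any dimension, for which some matrix $\omega$ satisfies
$$\rho_z\le\omega\ \text{ for all }z,\qquad \operatorname{tr}\omega\le e^{nR_{\mathcal A}} .$$
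The subclass of diagonal families is $\mathcal F_n^{\mathrm c}(R_{\mathcal A})$. The symbol $\star$ stands for either $\mathrm c$ or $\mathrm q$.

Taking $\omega=I$ covers the deterministic encoders of [1] and all quantum memories of dimension at most $e^{nR_{\mathcal A}}$. The definition also covers a probe that is entangled with the adversary and sends her one of at most $e^{nR_{\mathcal A}}$ classical messages. There $\omega=I\otimes\omega_0$, where $\omega_0$ is the state of her share.

*Security Criterion:* The leakage and its worst case are
$$\Delta_n=I(X_1^nX_2^n;\tilde C_1\tilde C_2M\mid S),\qquad \Delta_n^\star=\sup_{\mathcal F_n^\star(R_{\mathcal A})}\Delta_n .$$

**Remark 1.** Definition 1 is no wider than these physical models as far as exponents are concerned. This follows by rejection sampling, as in [3]. Let the probe and the adversary share $\lfloor e^{nR_{\mathcal A}}\rfloor-1$ purifications of $\omega/\operatorname{tr}\omega$. On each copy, a measurement by the probe prepares $\rho_z$ with probability $1/\operatorname{tr}\omega$, whatever $z$ is. The probe sends the index of the first success, or a failure symbol. For large $n$ it succeeds with probability at least $1/2$, so at least half of the leakage remains. For diagonal families shared randomness suffices, and it can be fixed at its best value. Thus $\Delta_n^{\mathrm c}$ has the same exponent as the worst case over the deterministic encoders of [1].

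**Remark 2.** The attack does not depend on $S$. The random coding proof in [1] also fixes the attack first, although Theorem 1 there is worded with one code for all attacks. For affine codes that wording is too strong. Let the keys be independent uniform bits, $Z=(K_1,K_2)$, and $0<H(X_j)<R_j<\log2-R_{\mathcal A}$. An adversary who knows a nonzero column $a$ of the first encoding matrix can store the bit $K_1^na$. She then learns $X_1^na$, whose entropy is at least $H(X_1)$.

## III. Random Affine Encoders as Privacy Amplifiers

We use the scheme of [1], conditioned on full rank. For $0<R_j<\log|\mathcal X_j|$, put
$$m_j=\lfloor nR_j/\log|\mathcal X_j|\rfloor,\qquad N_j=|\mathcal X_j|^{m_j},\qquad N_3=N_1N_2 .$$

1. *Encoding:* $\varphi_j(c)=cA_j\oplus b_j$. The matrix $A_j$ is uniform among the $n\times m_j$ matrices of rank $m_j$, and $b_j$ is uniform. The four components of $S=(A_1,b_1,A_2,b_2)$ are independent.
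2. *Decoding:* Receiver $j$ subtracts $\tilde K_j=\varphi_j(K_j^n)$ from $\tilde C_j$ and obtains $X_j^nA_j$. It outputs a preimage of least empirical entropy.

## IV. Main Results

We first define the exponents. For $0\le\lambda\le s\le1$ and a distribution $r>0$ on $\mathcal Z$, set
$$\alpha=1+s,\qquad \beta=\frac{\alpha}{\alpha-\lambda},\qquad \eta(z)=\Big(\frac{p_Z(z)}{r(z)^{1-\lambda}}\Big)^{1/\alpha},$$
$$(T_ix)_k=\sum_zp_{K_i|Z}(k|z)\,\eta(z)\,x_z,\qquad \kappa_i^\star(s,\lambda,r)=\sup_{x\ne0}\frac{\|T_ix\|_{1,\alpha}}{\|x\|_{1,\beta}} .$$
For $\star=\mathrm q$ the $x_z$ are positive semidefinite matrices of any size. For $\star=\mathrm c$ they are nonnegative numbers, so $\kappa_i^{\mathrm c}$ is the $\ell_\beta\to\ell_\alpha$ norm of $T_i$. Define
$$F_i^\star=\sup_{s,\lambda,r}\big\{-\alpha\log\kappa_i^\star(s,\lambda,r)-\lambda R_{\mathcal A}-sR_i\big\}.$$
The supremum over $r$ at $s=0$ is zero, so $F_i^\star\ge0$.

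Let $\mathcal I$ be the set of $i$ for which $p_{ZK_i}$ is not the product of $p_Z$ and the uniform distribution. Put
$$F^\star=\min_{i\in\mathcal I}F_i^\star\qquad(\min\emptyset=\infty).$$
We also define
$$H_i^\star=\inf\{H(K_i|U): I(Z;U)\le R_{\mathcal A}\},$$
$$E(R|p)=\min_{q}\{[R-H(q)]^++D(q\|p)\}.$$
Here $U$ is prepared from $Z$ alone and is classical or quantum according to $\star$. Thus $H_i^{\mathrm c}$ is the boundary of the one-helper region used in [1], and $H_i^{\mathrm q}$ is a quantum information bottleneck function (cf. [4]).

Let $F_i^{\mathrm{SO}}$ denote the exponent $F(R_{\mathcal A},R_i|p_{ZK_i})$ of [1]. The Appendix recalls its definition and proves the following property.

**Property 1.** Let $R_{\mathcal A}>0$.

a) $F_i^\star\le[H_i^\star-R_i]^+$, and $F_i^\star>0$ if and only if $R_i<H_i^\star$.

b) $F_i^{\mathrm c}=\max_{0\le\lambda\le s\le1}\{\Lambda_i(s,\lambda)-\lambda R_{\mathcal A}-sR_i\}$, where
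$$\Lambda_i(s,\lambda)=\min_{q_{UZK_i}}\big\{D(q_Z\|p_Z)+(1+s)D(q_{K_i|ZU}\|p_{K_i|Z}|q_{ZU})+\lambda I_q(Z;U)+sH_q(K_i|U)\big\}.$$

c) $F_i^{\mathrm c}\ge2F_i^{\mathrm{SO}}$.

We can now state the main theorem.

**Theorem 1.** Let $R_{\mathcal A}>0$, $0<R_j<\log|\mathcal X_j|$ and $\star\in\{\mathrm c,\mathrm q\}$. For every $p_{X_1X_2}$ and $p_{ZK_1K_2}$, the scheme of Section III satisfies
$$p_{\mathrm e,j}\le|\mathcal X_j|(n+1)^{2|\mathcal X_j|}e^{-nE(R_j|p_{X_j})},\tag{1}$$
$$\liminf_{n\to\infty}-\tfrac1n\log\Delta_n^\star\ge F^\star.\tag{2}$$
If $p_{X_1X_2}$ has full support, then
$$\lim_{n\to\infty}-\tfrac1n\log\Delta_n^\star=F^\star.\tag{3}$$

The error exponent is that of [1]. The leakage exponent there is $\min_iF_i^{\mathrm{SO}}$, which is at most $F^{\mathrm c}/2$.

The analysis in [1] and its one-source predecessor [5] rests on Oohama's strong converse for one-helper source coding [6]. The link between that problem and bounded storage is due to Watanabe and Oohama [7]. Takeuchi and Watanabe [8] later found the tight one-helper strong converse exponent, and Oohama and Santoso [9] obtained converse and universality results for one encrypted source. All of these concern classical records. For uncompressed side information, the Rényi form of the leakage exponent goes back to Hayashi [10]. Li, Yao and Hayashi [11] showed that its quantum version is optimal at high rates for i.i.d. states.

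Here the adversary chooses a state that need not be i.i.d. and has unbounded dimension. To bound her leakage we combine Frenkel's integral formula [12], interpolation as in Dupuis [13], and the mean-zero decomposition of [14]. We pass to a single letter by multiplicativity of completely bounded norms [15], which was used for a strong converse in [16]. The use of hypercontractive inequalities for helper problems follows [17]. For (3), we turn near-extremizers of the norm into attacks, and a subcode inequality carries the resulting bound to all rates.

**Corollary 1.** Suppose that
$$H(X_1)<H_1^\star,\qquad H(X_2)<H_2^\star,\qquad H(X_1)+H(X_2)<H_3^\star.\tag{4}$$
Then, for $R_j$ slightly above $H(X_j)$, both error probabilities and $\Delta_n^\star$ vanish exponentially.

**Theorem 2.** Let $R_{\mathcal A}>0$, and suppose a sequence of codes has $p_{\mathrm e,j}\to0$ and $\Delta_n^\star=o(n)$. Then (4) holds with weak inequalities in each of the following cases.

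a) $X_1$ and $X_2$ are independent, and the codes are arbitrary.

b) $p_{X_1X_2}$ has full support, and the encoders are affine with full-rank $n\times m_j$ matrices of any distribution.

We do not settle the converse for nonlinear codes with correlated sources, nor whether $H_i^{\mathrm q}=H_i^{\mathrm c}$ for every side channel.

**Example 1.** In both examples of [1], $Z$ is binary. In that case $H_i^{\mathrm q}=H_i^{\mathrm c}$, by the known reduction of a pair of states to a pair of distributions (cf. [18]).

To see this, let $\rho_0,\rho_1$ be the states of $U$. The convex function $u\mapsto\operatorname{tr}(\rho_1-u(\rho_0+\rho_1))_+$ equals $1-2u$ for $u\le0$ and vanishes for $u\ge1$. Its second derivative is therefore a measure $\pi$ on $[0,1]$. Each real linear combination of the distributions $(1-y)\pi(dy)$ and $y\,\pi(dy)$ has a positive part of the same mass as the same combination of $\rho_0,\rho_1$. By (6) below, this classical pair gives the same $I(Z;U)$ and $I(K_i;U)$. Quantizing $y$ gives the claim.

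By Corollary 1, the secure regions of those examples therefore do not shrink under quantum attacks.

## V. Proofs of the Results

### A. Matrix Norms and Their Properties

For an attack and $k\in\mathcal X_i^n$, put
$$\sigma_k=\sum_zp^n_{ZK_i}(z,k)\rho_z,\qquad \sigma=\sum_k\sigma_k .$$
We work on the support of $\sigma$ and define
$$Q_\alpha(K_i^n|M)=\sum_k\operatorname{tr}\big(\sigma^{-\frac1{2\alpha'}}\sigma_k\sigma^{-\frac1{2\alpha'}}\big)^\alpha .$$
The sandwiched conditional entropy $-s^{-1}\log Q_{1+s}$ is nonincreasing in $s$ and at most $H(K_i^n|M)$ [19]. By [20, Lemma B.9],
$$\log Q_{1+s}(K_i|U)\le-sH(K_i|U)+O(s^2)\quad(s\downarrow0),\tag{5}$$
with constants depending only on $|\mathcal X_i|$.

For $Y=\sigma+G\ge0$, let $\bar D(Y\|\sigma)=\operatorname{tr}[Y(\log Y-\log\sigma)-G]$. After a change of variables, Frenkel's formula [12] reads
$$\bar D(Y\|\sigma)=\int_0^\infty\frac{\operatorname{tr}(G-u\sigma)_+}{1+u}\,du+\int_0^1\frac{\operatorname{tr}(-G-u\sigma)_+}{1-u}\,du.\tag{6}$$

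The functional $\|\cdot\|_{1,\alpha}$ is the restriction to positive families of the norm
$$\inf\{\|B\|_{2\alpha'}\|Y\|_\alpha\|B'\|_{2\alpha'}:\ y=BYB'\};\tag{7}$$
see [15, (3.19), (3.21)]. It is monotone on positive families. It is multiplicative on their tensor products, by additivity of the optimized sandwiched conditional entropy [19, Ch. 5].

**Lemma 1.** Let $1/\gamma=1/\beta-1/\alpha$. Every positive family $x$ indexed by $\mathcal Z^n$ satisfies
$$\|T_i^{\otimes n}x\|_\alpha\le(\kappa_i^{\mathrm q})^n\sup\{\|BxB\|_\beta: B\ge0,\ \|B\|_{2\gamma}\le1\}.$$
For scalar families, $\kappa_i^{\mathrm q}$ may be replaced by $\kappa_i^{\mathrm c}$.

*Proof:* Regard $T_i$ as a completely positive map that first discards off-diagonal entries. We use two facts from [15]. The completely bounded $\beta\to\alpha$ norm can be computed with any Schatten index on the auxiliary system (equation (3.5)). It is multiplicative for completely positive maps (Theorem 11).

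With auxiliary index $1$, this norm equals $\kappa_i^{\mathrm q}$, provided positive inputs suffice. To check that they do, write an input as $BYB'$ with $B,B'\ge0$ and $Y$ block diagonal. Complete positivity gives
$$T_i(BYB')=T_i(B|Y^*|B)^{1/2}\,C\,T_i(B'|Y|B')^{1/2}$$
for a contraction $C$. By [15, Lemma 9], its $(1,\alpha)$ norm is at most the geometric mean of the norms of the two positive outputs.

Now apply multiplicativity and take auxiliary index $\alpha$. The output norm is $\|\cdot\|_\alpha$. By [15, (3.18)], the input norm is the stated supremum. The scalar case follows from Minkowski's inequality, since $\beta\le\alpha$. ∎

### B. Bounds on Reliability and Security

The bound (1) is Csiszár's argument [21]. A sequence of type $q$ has at most $(n+1)^{|\mathcal X_j|}e^{nH(q)}$ competitors of no larger empirical entropy. Each collides with it with probability at most $1/N_j\le|\mathcal X_j|e^{-nR_j}$. The type class has probability at most $e^{-nD(q\|p_{X_j})}$. Summing over types gives (1).

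For fixed full-rank affine encoders, define
$$\Theta=\log N_3-H(\tilde K_1\tilde K_2|M).$$
We write $\mathbf E$ for expectation over the encoders.

**Lemma 2.** Let $\nu=|\mathcal X_3|\min_xp_{X_3}(x)$. For any distribution on full-rank affine encoders,
$$\nu\,\mathbf E\Theta\le\Delta_n\le\mathbf E\Theta .$$

*Proof:* Fix the encoders. Since the sources are independent of $(K_3^n,M)$,
$$\Delta_n=H(\tilde C_1\tilde C_2|M)-H(\tilde K_1\tilde K_2|M)\le\Theta .$$
Let $Y^n$ be $K_3^n$ plus an independent uniform element of $\ker A_1\times\ker A_2$. Then $\Theta=n\log|\mathcal X_3|-H(Y^n|M)$.

Generate each source pair uniformly with probability $\nu$, and from a residual distribution otherwise. Let $\mathcal J$ be the set of positions of the second kind. Then
$$\begin{aligned}\Theta-\Delta_n&=n\log|\mathcal X_3|-H(Y^n\oplus X_3^n|M)\\
&\overset{(a)}\le\mathbb E_{\mathcal J}\big[|\mathcal J|\log|\mathcal X_3|-H(Y_{\mathcal J}|M)\big]\\
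&\overset{(b)}\le\mathbb E_{\mathcal J}\sum_{t\in\mathcal J}\big[\log|\mathcal X_3|-H(Y_t|Y^{t-1}M)\big]=(1-\nu)\Theta .\end{aligned}$$
In (a) we condition on $\mathcal J$ and on the source symbols in $\mathcal J$. In (b) we use the chain rule and strong subadditivity. ∎

### C. Random Coding Arguments

**Lemma 3.** For every attack and all $s_i\in(0,1)$,
$$\mathbf E\Theta\le\sum_{i\in\mathcal I}\frac{768\pi}{\sin\pi s_i}\,N_i^{s_i}\,Q_{1+s_i}(K_i^n|M).$$

*Proof:* Fix an output pair $l=(l_1,l_2)$ and set
$$\xi_j(k_j)=N_j\mathbf 1\{\varphi_j(k_j)=l_j\}-1,\qquad \xi_3=\xi_1\xi_2,\qquad G_i=\sum_{k\in\mathcal X_i^n}\xi_i(k)\sigma_k .$$
With $G=G_1+G_2+G_3$, the quantity $\Theta$ is the average over $l$ of $\bar D(\sigma+G\|\sigma)$. Full rank gives $G_i=0$ for $i\notin\mathcal I$.

The numerator of the second integrand in (6) is convex in $u$ and vanishes at $u=1$. That integrand is therefore nonincreasing, and its integral is at most twice the integral over $[0,1/2]$. On this interval $1/(1-u)\le3/(1+u)$. Subadditivity of $\operatorname{tr}(\cdot)_+$ now gives
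$$\bar D(\sigma+G\|\sigma)\le6\sum_{i\in\mathcal I}\sum_{\pm}\int_0^\infty\frac{\operatorname{tr}(\pm G_i-u\sigma/3)_+}{1+u}\,du.\tag{8}$$

Fix $i$. Put $s=s_i$, $\alpha=1+s$ and $g=\|\sigma^{-\frac1{2\alpha'}}G_i\sigma^{-\frac1{2\alpha'}}\|_\alpha$. For a projection $\Pi$ and $v>0$,
$$|\operatorname{tr}\Pi G_i|\overset{(a)}\le g\,(\operatorname{tr}\Pi\sigma)^{1/\alpha'}\overset{(b)}\le g^\alpha v^{-s}+v\operatorname{tr}\Pi\sigma .$$
Here (a) uses the Hölder and Araki–Lieb–Thirring inequalities, and (b) is Young's inequality. Hence
$$\operatorname{tr}(\pm G_i-v\sigma)_+\le g^\alpha v^{-s}.\tag{9}$$

Suppose for the moment that the matrices are uniform, with no rank condition. The values of each $\varphi_j$ are then uniform and pairwise independent. So the $\xi_i(k)$ are orthogonal, with $\mathbf E|\xi_i(k)|\le4$ and $\mathbf E\xi_i(k)^2\le N_i$.

The map $(y_k)\mapsto\sum_k\xi_i(k)y_k$, from families of matrices to random matrices, thus has norm at most $4$ for index $1$ and at most $\sqrt{N_i}$ for index $2$. Riesz–Thorin interpolation gives
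$$\mathbf Eg^\alpha\le4^{1-s}N_i^sQ_\alpha(K_i^n|M).$$
Each matrix has full rank with probability above $1/4$, so conditioning costs a factor of at most $16$. Combine this with (8), (9) and $\int_0^\infty u^{-s}(1+u)^{-1}du=\pi/\sin\pi s$. ∎

The next lemma transfers a lower bound from a longer output to a shorter one.

**Lemma 4.** Let $1\le m_j\le m_j'\le n$, and define $N_1',N_2',N_3'$ from $m_1',m_2'$. Suppose that, for some $i$, every map $f$ from $\mathcal X_i^n$ to a set of size $N_i'$ satisfies
$$\sum_l\operatorname{tr}\Big(\sum_{k:f(k)=l}\sigma_k-\frac{2\sigma}{N_i'}\Big)_+\ge P.\tag{10}$$
Then $\mathbf E\Theta\ge PN_3/(24N_3')$.

*Proof:* Generate $A_j=A_j'A_j''$ from independent uniform full-rank matrices of sizes $n\times m_j'$ and $m_j'\times m_j$. Fix $A_1',A_2'$. For $l\in\mathcal X_1^{m_1'}\times\mathcal X_2^{m_2'}$, put
$$G(l)=N_3'\sum_{k:\,(k_1A_1',\,k_2A_2')=l}\sigma_k-\sigma .$$
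Write $\langle\cdot\rangle$ for the average over $l$, so that $\langle G\rangle=0$. Let $\Pi(l)$ project onto the positive part in (10) for the map given by the primed matrices. For $i\le2$ it depends only on $l_i$. Then
$$\langle\operatorname{tr}G\Pi\rangle-\langle\operatorname{tr}\sigma\Pi\rangle\ge P .$$

Expand $\Pi$ in additive characters of $l$ as $V_0+V_1+V_2+V_3$. Here $V_0$ is constant, $V_j$ collects the characters that are nontrivial only in $l_j$, and $V_3$ collects the rest. Each $V_a$ is Hermitian, with operator norm at most $2$.

Let $\mathcal E$ average over the fibres of $l\mapsto(l_1A_1'',l_2A_2'')$. It either keeps or annihilates each character. A character of $V_a$ is kept with probability $\epsilon_a$, where
$$\epsilon_j=\frac{N_j-1}{N_j'-1},\qquad \epsilon_3=\epsilon_1\epsilon_2\ge\frac{N_3}{4N_3'} .$$
Put $V=\frac16\,\mathcal E\sum_{a=1}^3(\epsilon_3/\epsilon_a)V_a$. Then $\|V\|_\infty\le1$, and by orthogonality of characters,
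$$\mathbf E\langle\operatorname{tr}GV\rangle=\frac{\epsilon_3}6\langle\operatorname{tr}G\Pi\rangle,\qquad 
\mathbf E\langle\operatorname{tr}\sigma V^2\rangle\le\frac{\epsilon_3}{36}\langle\operatorname{tr}\sigma\Pi\rangle .$$

For $|v|\le1$ we have $y\log(y/x)-y+x\ge yv-x(e^v-1)\ge(y-x)v-xv^2$. Measuring in an eigenbasis of $V(l)$, and using data processing and $\mathcal EV=V$, we obtain
$$\Theta=\langle\bar D(\sigma+\mathcal EG\|\sigma)\rangle\ge\langle\operatorname{tr}GV\rangle-\langle\operatorname{tr}\sigma V^2\rangle .$$
Thus $\mathbf E\Theta\ge\epsilon_3P/6$. ∎

### D. Explicit Upper Bound on $Q_\alpha$

From here on we fix $i$, omit it where convenient, and write $p=p_Z$.

**Proposition 1.** For $0\le\lambda\le s\le1$, $r>0$ and every attack in $\mathcal F_n^\star(R_{\mathcal A})$,
$$Q_\alpha(K^n|M)\le\kappa^\star(s,\lambda,r)^{\alpha n}e^{\lambda nR_{\mathcal A}} .$$

*Proof:* First suppose that every $\rho_z$ commutes with $\sigma$. Split the space into eigenspaces of $\sigma$, or into coordinate lines if $\star=\mathrm c$. In block $b$, let $c_b$ be the eigenvalue of $\sigma$, and let $\rho_{z,b}\le\omega_b$ be the compressions of $\rho_z$ and $\omega$. Put
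$$\frac1t=\frac{1-\lambda}{\alpha-\lambda},\qquad v_z=\Big(\frac{r^n(z)}{p^n(z)}\Big)^{1/t},\qquad x_z=(p^n(z)v_z)^{1/\beta}c_b^{-1/\alpha'}\rho_{z,b}.$$
The block contributes exactly $\|T^{\otimes n}x\|_\alpha^\alpha$ to $Q_\alpha$.

The matrices $p^n(z)\rho_{z,b}/c_b$ sum to $I$. Let $V=\sum_zv_zp^n(z)\rho_{z,b}/c_b$. Jensen's inequality in an eigenbasis of $V$ gives
$$\|V\|_t\le(\mu_b/c_b)^{1/t},\qquad\text{where }\mu_b=\sum_zr^n(z)\operatorname{tr}\rho_{z,b}.$$
For $B\ge0$ with $\|B\|_{2\gamma}\le1$, we have
$$\begin{aligned}\|BxB\|_\beta^\beta
&\overset{(a)}\le c_b^{1-\beta/\alpha'}\operatorname{tr}\big[BVB\,(B\omega_bB)^{\beta-1}\big]\\
&\overset{(b)}\le c_b^{1-\beta/\alpha'}\|V\|_t(\operatorname{tr}\omega_b)^{\beta-1}\\
&\overset{(c)}\le\mu_b^{1/t}(\operatorname{tr}\omega_b)^{\beta-1}.\end{aligned}$$
Step (a) uses operator monotonicity of $y\mapsto y^{\beta-1}$, valid because $1\le\beta\le2$. Step (b) is Hölder's inequality with $\frac1\gamma+\frac1t+(\beta-1)(1+\frac1\gamma)=1$. Step (c) uses $1-\beta/\alpha'=1/t$.

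By Lemma 1, the block contributes at most $(\kappa^\star)^{\alpha n}\mu_b^{1-\lambda}(\operatorname{tr}\omega_b)^\lambda$. Since $\sum_b\mu_b=1$ and $\sum_b\operatorname{tr}\omega_b\le e^{nR_{\mathcal A}}$, Hölder's inequality proves the claim in the commuting case.

For a general attack, take $L$ independent copies and pinch with respect to $\sigma^{\otimes L}$. The result lies in $\mathcal F_{nL}^{\mathrm q}(R_{\mathcal A})$ and commutes with its average state $\sigma^{\otimes L}$. The pinching has at most $(L+1)^{\dim M}$ blocks, so the pinching inequality gives
$$Q_\alpha(K^n|M)^L\le(L+1)^{\alpha\dim M}\big[(\kappa^{\mathrm q})^{\alpha n}e^{\lambda nR_{\mathcal A}}\big]^L .$$
Take $L$th roots and let $L\to\infty$. ∎

*Proof of (2):* If $F^\star=0$, use $\Delta_n\le nR_3$. Otherwise choose nearly optimal parameters for each $i\in\mathcal I$; these have $s_i>0$. Combine Lemmas 2 and 3 with Proposition 1. If $s_i=1$, use $N_i^sQ_{1+s}\le(N_iQ_2)^s$ and let $s\uparrow1$ after $n\to\infty$. ∎

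### E. Attacks That Attain the Exponent

**Definition 2.** A *pattern* of length $\ell$ is a nonzero family $(x_z)_{z\in\mathcal Z^\ell}$ of $d\times d$ matrices with $0\le x_z\le I$ that vanishes outside one type class $\mathcal T_q$. For $\star=\mathrm c$ the matrices are diagonal. Put $\tau=d^{-1}\operatorname{tr}$ and $y_k=\sum_zp^\ell_{K|Z}(k|z)x_z$. The pattern *realizes* the tuple $(q,u,h,w)$ if
$$\sum_zx_z\le e^{\ell u}I,\qquad\sum_k\tau\,\mathbf 1\{y_k\ge e^{\ell(u-h)}\}\ge e^{\ell(h-w)},\tag{11}$$
where $\mathbf 1\{\cdot\}$ is a spectral projection.

The conditions (11) force $w\ge0$. We use three further facts.

**(P1)** A tensor product of patterns realizes the length-weighted average of their tuples. Hence the closure $\mathcal S$ of the realized tuples is convex. Also, each realized tuple is a limit of tuples realized at length $n$, as $n\to\infty$ through all integers: pad a tensor power with fewer than $\ell$ one-letter patterns.

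**(P2)** The direct sum of a pattern over all permutations of the $\ell$ positions realizes the same tuple. It satisfies $\tau x_z\le e^{\ell u}/|\mathcal T_q|$.

**(P3)** For $\alpha=1+s$, let $\psi_s(x,u)=-\frac1\ell\log\sum_k\tau\big[(e^{-\ell u}y_k)^\alpha\big]$. Then (11) implies $w+sh\ge\psi_s(x,u)$. Conversely, if the first condition in (11) holds, tensor powers of $x$ realize tuples with the same $(q,u)$ and with $w+sh\to\psi_s(x,u)$. Indeed, $y^{\otimes L}$ has polynomially many distinct eigenvalues, so one of them carries an inverse polynomial fraction of its $\alpha$th moment.

Define the cost of a tuple by
$$J=D(q\|p)+w+[h-R]^++[H(q)-u-R_{\mathcal A}]^+ .$$

**Proposition 2.** $J^*:=\inf_{\mathcal S}J\le F_i^\star$.

*Proof: Step 1 (multipliers).* The cost $J$ is the maximum over $(s,\lambda)\in[0,1]^2$ of
$$J_{s,\lambda}=D(q\|p)+w+s(h-R)+\lambda(H(q)-u-R_{\mathcal A}).$$
This function is convex in the tuple, because $\lambda\le1$. Sion's minimax theorem gives $(s,\lambda)$ with $\inf_{\mathcal S}J_{s,\lambda}=J^*$.

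We may assume $\lambda\le s$. To see this, take any realized tuple, and realize it by a long pattern $x$ symmetrized as in (P2). Let $\bar x$ be the scalar indicator of $\mathcal T_q$, with output $\bar y$ and $\bar u=\frac1\ell\log|\mathcal T_q|=H(q)-o(1)$. Since $y_k\le\bar y_kI$,
$$\tau y_k^\alpha\le\bar y_k^{\,s}\,\tau y_k\le e^{\ell(u-\bar u)}\bar y_k^{\,\alpha}.$$
Hence $\psi_s(\bar x,\bar u)\le w+sh+s(\bar u-u)$. Applying (P3) to $\bar x$ shows that $\inf J_{s,\lambda}\le\inf J_{s,s}$ whenever $\lambda>s$.

Next,
$$D(q\|p)+\lambda H(q)=\sup_r\{-\alpha\,\mathbb E_q\log\eta\}.$$
Fix $\varepsilon>0$. For small $\delta>0$, restricting $r$ to the compact set $\{r\ge\delta\}$ lowers this supremum by at most $\varepsilon$, uniformly in $q$. A second use of the minimax theorem gives one $r>0$ such that, throughout $\mathcal S$,
$$w+sh-\lambda u-\alpha\,\mathbb E_q\log\eta\ \ge\ J^*+sR+\lambda R_{\mathcal A}-\varepsilon\ =:\ -\alpha\log C.$$
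By (P3), every pattern with $\sum_zx_z\le vI$ therefore satisfies
$$\|T^{\otimes\ell}x\|_\alpha\le C^\ell d^{1/\alpha}v^{1/\beta}.\tag{12}$$

*Step 2 (from patterns to all inputs).* We show that $\kappa^\star\le C$. It suffices to prove $\|T(BYB)\|_{1,\alpha}\le C$ for positive $B$ and $Y=(Y_z)_{z\in\mathcal Z}$ with $\|B\|_{2\beta'}=\|Y\|_\beta=1$. Let $d_0$ be their size, with $d_0=1$ if $\star=\mathrm c$.

Sorting by type and by eigenvalue writes $Y^{\otimes\ell}$ as a sum of polynomially many families $\zeta P$. Here $\zeta>0$, and $P$ is a pattern consisting of projections. For one such family, let $\Sigma=\sum_zP_z$. Then
$$1\le\operatorname{tr}\Sigma\le\zeta^{-\beta},\qquad \Sigma\le|\mathcal Z|^\ell I .$$
Cover the spectrum of $\Sigma$ by $[0,d_0^{-\ell}]$ and by disjoint intervals of the form $(v/2,v]$, using $L=O(\ell)$ intervals in all. If $\Pi$ is the spectral projection of an interval with right endpoint $v$, then $v\operatorname{tr}\Pi\le2\operatorname{tr}\Sigma$. We obtain
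$$\begin{aligned}\big\|B^{\otimes\ell}\,T^{\otimes\ell}(\Pi P\Pi)\,B^{\otimes\ell}\big\|_{1,\alpha}
&\overset{(a)}\le\|B^{\otimes\ell}\Pi\|_{2\alpha'}^2\,C^\ell(\operatorname{tr}\Pi)^{1/\alpha}v^{1/\beta}\\
&\overset{(b)}\le C^\ell(v\operatorname{tr}\Pi)^{1/\beta}\le2C^\ell/\zeta .\end{aligned}$$
Step (a) uses (7), and (12) on the range of $\Pi$. Step (b) is Hölder's inequality with $1/\alpha'=1/\beta'+1/\gamma$.

The pinching inequality gives $P_z\le L\sum_\Pi\Pi P_z\Pi$. By multiplicativity, monotonicity and the triangle inequality for $\|\cdot\|_{1,\alpha}$,
$$\|T(BYB)\|_{1,\alpha}^\ell\le\mathrm{poly}(\ell)\,C^\ell .$$
Letting $\ell\to\infty$ gives $\kappa^\star\le C$. Hence $F_i^\star\ge J^*-\varepsilon$. ∎

*Proof of (3):* If $\mathcal I$ is empty, the leakage is zero by Lemmas 2 and 3. Otherwise fix $i\in\mathcal I$. Taking for $U$ an erased version of $Z$ shows that $H_i^\star<\log|\mathcal X_i|$. By Property 1a), $F_i^\star<\log|\mathcal X_i|-R_i$. For small $\varepsilon>0$, Proposition 2 thus gives a realized tuple with
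$$J<F_i^\star+\varepsilon<\log|\mathcal X_i|-R_i .$$
In particular, $h<\log|\mathcal X_i|$.

By (P1) and (P2), there are symmetrized patterns $x$ of length $n$ whose tuples $(q_n,u_n,h_n,w_n)$ converge to this one. Put
$$c=\min\{|\mathcal T_{q_n}|e^{-nu_n},\ e^{nR_{\mathcal A}}-1\},\qquad \rho_z=\operatorname{diag}\big(c\,x_z/d,\ 1-c\,\tau x_z\big).$$
These are states dominated by $\operatorname{diag}(cI/d,1)$, so they form an attack in $\mathcal F_n^\star(R_{\mathcal A})$.

Let $p_0$ be the common value of $p^n$ on $\mathcal T_{q_n}$. In the first block, $\sigma_k=cp_0y_k/d$ and $\sigma\le cp_0e^{nu_n}I/d$. Rotfel'd's inequality states that $\operatorname{tr}\phi(Y+Y')\ge\operatorname{tr}\phi(Y)+\operatorname{tr}\phi(Y')$ for $Y,Y'\ge0$ and convex $\phi$ with $\phi(0)=0$. So, if $N_i'\ge4e^{nh_n}$, the left side of (10) is at least
$$cp_0\sum_k\tau\big(y_k-\tfrac12e^{n(u_n-h_n)}I\big)_+\ \ge\ \tfrac12cp_0e^{n(u_n-w_n)}=:P .$$
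The exponent of $P$ is $D(q\|p)+w+[H(q)-u-R_{\mathcal A}]^+$.

Start from $m_j'=m_j$. Increase $m_i'$ (either length, if $i=3$) one unit at a time until $N_i'\ge4e^{nh_n}$. For large $n$ this is possible with $m_j'\le n$, because $h<\log|\mathcal X_i|$. It gives $N_3/N_3'=e^{-n[h-R_i]^++o(n)}$. Since $\nu>0$, Lemmas 2 and 4 yield
$$\Delta_n^\star\ge e^{-nJ-o(n)} .$$
Let $\varepsilon\to0$, minimize over $i\in\mathcal I$, and combine with (2). ∎

### F. Proof of Theorem 2

**Lemma 5.** For each $i$, each $\varepsilon>0$ and all large $n$, some attack in $\mathcal F_n^\star(R_{\mathcal A})$ has $H(K_i^n|M)\le n(H_i^\star+\varepsilon)$.

*Proof:* Erase a nearly optimal $U$ with small probability, so that $I(Z;U)<R_{\mathcal A}$ and $H(K_i|U)\le H_i^\star+\varepsilon/2$. Let $\rho_z$ be the product state of $U^n$ given $Z^n=z$. Let $\Pi$ and $\Pi_z$ be the $\delta$-typical and conditionally $\delta$-typical projections. Then
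$$\Pi\Pi_z\rho_z\Pi_z\Pi\le e^{-n(H(U|Z)-\delta)}\Pi,\qquad \operatorname{tr}\Pi\le e^{n(H(U)+\delta)} .$$
Put the missing trace on one extra coordinate. For small $\delta$ and large $n$, this gives an attack in $\mathcal F_n^\star(R_{\mathcal A})$. By the gentle measurement lemma, its average trace distance from $\rho_z$ tends to zero. The Alicki–Fannes inequality gives $H(K_i^n|M)=nH(K_i|U)+o(n)$. See [22] for these standard facts. ∎

For any code, Fano's inequality gives, for $i=1,2,3$,
$$nH(X_i)-\Delta_n\le H(X_i^n|\tilde C_1\tilde C_2MS)\le H(K_i^n|M)+o(n).$$
Lemma 5 then yields $H(X_i)\le H_i^\star$. This proves a) and the first two inequalities in b).

In case b), reliability forces $\log N_j\ge nH(X_j)-o(n)$. Lemma 2 gives $\Delta_n\ge\nu[\log N_3-H(K_3^n|M)]$. With Lemma 5 we get $H(X_1)+H(X_2)\le H_3^\star$. ∎

## Appendix: Proof of Property 1

*Part a).* Proposition 1, Lemma 5 and $Q_\alpha\ge e^{-sH(K^n|M)}$ give $-\alpha\log\kappa^\star-\lambda R_{\mathcal A}\le sH^\star$. This proves the upper bound.

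For positivity, let $Z$ have an arbitrary distribution $q$, keep $p_{K|Z}$ fixed, and prepare $U$ from $Z$. Put $\bar I=-H(Z|U)-\mathbb E_q\log p$, which equals $I(Z;U)+D(q\|p)$. Define
$$\phi(q,a)=\inf\{H(K|U):\bar I\le a\}.$$
Time sharing shows that $\phi$ is convex. It is finite near $(p,R_{\mathcal A})$, and $\phi(p,R_{\mathcal A})=H^\star$. A subgradient there gives $\mu\ge0$ and a function $g$ with $\mathbb E_pg=0$ such that, for all $q$ and $U$,
$$H(K|U)+\mu\bar I+\mathbb E_qg\ge H^\star+\mu R_{\mathcal A}.\tag{13}$$
Take $q=p$ and $U$ constant. Since $H^\star\ge H(K)-R_{\mathcal A}$, we find $\mu\le1$.

Choose $\lambda=\mu s$ and $r\propto pe^{sg}$. Scale a positive family $x$ so that $\eta(z)x_z=q(z)\rho_z$ for a distribution $q$ and states $\rho_z$ of $U$. By (5),
$$\alpha\log\|Tx\|_{1,\alpha}\le-sH(K|U)+O(s^2).$$
The sandwiched divergence of order $\beta$ is at least the relative entropy. With Jensen's inequality this gives, for every density matrix $\sigma>0$,
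$$\begin{aligned}\log\big\|\sigma^{-\frac1{2\beta'}}x\sigma^{-\frac1{2\beta'}}\big\|_\beta^\beta
&\ge\mathbb E_q\big[(\beta-1)\big(\log q(Z)+D(\rho_Z\|\sigma)\big)-\beta\log\eta(Z)\big]\\
&\ge-(\beta-1)H(Z|U)-\beta\,\mathbb E_q\log\eta .\end{aligned}$$
Now $\alpha/\beta'=\lambda$ and $-\alpha\log\eta=-\lambda\log p+sg+O(s^2)$. Therefore
$$-\alpha\log\frac{\|Tx\|_{1,\alpha}}{\|x\|_{1,\beta}}\ge s\big[H(K|U)+\mu\bar I+\mathbb E_qg\big]-O(s^2),$$
uniformly in $x$ and in its dimension. By (13), $F_i^\star\ge s(H^\star-R)-O(s^2)$. If $R<H^\star$, this is positive for small $s$.

*Part b).* Hölder duality and the Gibbs variational principle give
$$\log\kappa^{\mathrm c}=\max_{q_{ZK}}\Big\{\mathbb E_q\log[p_{K|Z}\,\eta]+H_q(ZK)-\frac{H_q(Z)}\beta-\frac{H_q(K)}{\alpha'}\Big\}.$$
Hence $-\alpha\log\kappa^{\mathrm c}$ is the minimum over $q_{ZK}$ of
$$\alpha D(q_{K|Z}\|p_{K|Z}|q_Z)-\lambda H_q(Z)+sH_q(K)-\mathbb E_q\log p+(1-\lambda)\mathbb E_q\log r .$$
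The minimum is unchanged if we average this expression over a mixture of distributions indexed by $U$. The averaged expression is affine in the mixture and concave in $r$. We may therefore exchange the minimum with the supremum over $r$. Since $\sup_r\mathbb E_q\log r=-H_q(Z)$, the result is $\Lambda(s,\lambda)$. Finite mixtures suffice by Carathéodory's theorem.

*Part c).* The exponent in [1] is the function of [6]. Denote its two parameters by $(\mu,a)\in[0,1]^2$, and put $s=a(1-\mu)$ and $\lambda=a\mu$. Then
$$F^{\mathrm{SO}}=\sup_{\mu,a}\frac{\Omega-\lambda R_{\mathcal A}-sR}{2+s},\qquad \Omega=\min_{q'=q_{UZ}p_{K|Z}}\big\{-\log\mathbb E_{q'}e^{-\chi}\big\},$$
$$\chi=(1-a)\log\frac{q_Z}{p}+\lambda\log\frac{q_{Z|U}}{p}-s\log q'_{K|U}.$$
As noted in [1], the cardinality bound on $U$ does not affect this minimum.

Given any $q_{UZK}$, let $q'=q_{UZ}p_{K|Z}$. The Gibbs principle and data processing give
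$$\Omega\le D(q\|q')+\mathbb E_q\chi\le(1+s)D(q\|q')+D(q_Z\|p)+\lambda I_q(Z;U)+sH_q(K|U).$$
Thus $\Omega\le\Lambda(s,\lambda)$, where the formula for $\Lambda$ is also used when $\lambda>s$.

For $\lambda\ge s$, a constant $U$ is optimal in that formula, because $I_q(K;U|Z)+I_q(Z;U)\ge I_q(K;U)$. So in this range $\Lambda(s,\lambda)=\Lambda(s,s)$. By b), the numerator in $F^{\mathrm{SO}}$ is therefore always at most $F_i^{\mathrm c}$. The denominator is at least $2$ and $F_i^{\mathrm c}\ge0$, which proves c). ∎
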